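# ON-LINE MINIMAX ESTIMATION OF SHARP CHANGE POINTS

Claude

*Autonomous unpublished manuscript*

A signal is observed in Gaussian noise at times $i/n$, and we must stop as close as possible to a sharp change of order $\alpha$. For a jump, the restriction to stopping times is known to cost a logarithm. A cusp, however, may be announced by a singular *precursor* on its left. We find the on-line minimax rate for every order of the change and every noninteger order $\beta$ of the precursor. The precursor is either of free shape, or a power law added to an unknown trend of smoothness $s>\beta$. There are two regimes. In the first, the date of the change should be forecast. No logarithm is lost, and for a pure cusp with $\beta\le\alpha$ the rest of the sample cannot improve the rate. In the second, the change should be detected, and we obtain the exact minimax constant, which the precursor lowers by an explicit factor. We also find the exact limit risk in the first regime for a square root precursor. For power laws, the optimal rule in each regime uses only $s$ and the noise level.

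*Key words and phrases.* Change point, cusp, early warning, minimax estimation, nonparametric regression, stopping time.

## 1. Introduction.

Raimondo (1998) posed the problem of locating a cusp of arbitrary order $\alpha$ in a regression curve. His two-step estimator has rate $n^{-1/(1+2\alpha)}$, without the logarithm of Wang (1995). When the form of the singularity is known and $\alpha>1/2$, faster rates are possible; see Neumann (1997), Goldenshluger, Tsybakov and Zeevi (2006) and Goldenshluger, Juditsky, Tsybakov and Zeevi (2008). All these methods use the whole sample. Remarks 4.2 and 4.7 of Raimondo (1998) touch on on-line procedures. They leave lower bounds for restricted classes of estimates aside, referring to Korostelev (1987) for $\alpha=0$ and to Freidlin and Korostelev (1995) for $\alpha=1$.

In the usual theory of on-line detection, the data before the change say nothing about its date. One waits until the information gathered after the change outweighs the logarithm of the number of possible false alarms [Lorden (1971), Lai (1998)]. This principle has been extended to regression and to gradual changes by Yakir, Krieger and Pollak (1999), Liang, Tartakovsky and Veeravalli (2023), Hüselitz, Li and Munk (2025) and Huang, Lee and Xie (2026). It suggests the on-line rate $(\log n/n)^{1/(1+2\alpha)}$.

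A cusp such as $|x-\theta|^{1/2}$ does not fit this theory, because its left side carries information on $\theta$. Such precursors are extrapolated in practice to date eruptions or tipping points [Voight (1988), Ditlevsen and Ditlevsen (2023)]. We know of no minimax theory for this use of them in the presence of an unknown trend.

We show that a precursor acts through one exponent $\kappa$, such that $n^{-\kappa}$ is the accuracy with which it reveals $\theta$. If $\kappa\ge1/(1+2\alpha)$, the on-line minimax rate is $n^{-\kappa}$, improved by a factor $\sqrt{\log n}$ in one critical case. Otherwise, for a change of amplitude $b$ and noise variance $\sigma^2$, the minimax error is asymptotically

$$
d_n=\left\{\frac{2\sigma^2\,[1-(1+2\alpha)\kappa]}{b^2}\,\frac{\log n}{n}\right\}^{1/(1+2\alpha)}. \tag{1}
$$

The upper bounds come from zooming, as in Korostelev (1987) and Raimondo (1998). Here the zoom is repeated at every scale, on the way to the change. The lower bounds come from signals whose change points differ but whose pasts can hardly be told apart.

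**Summary.** Section 2 gives the model and the main results. Section 3 studies three test functions without noise. The stopping rules and the lower bounds are in Section 4, and examples in Section 5. Proofs are collected in the Appendix.

## 2. The on-line sharp change point problem.

We observe, in the order of their indexes,

$$
Y_i=f(i/n)+\sigma\mathcal E_i,\quad i=1,\dots,n,\qquad f(x)=\varphi(x)+\chi(x-\theta).
$$

The $\mathcal E_i$ are independent standard Gaussian variables, $\sigma>0$ is known and $\theta\in[1/4,3/4]$. The *change* $\chi$ is a fixed function which vanishes on $(-\infty,0]$ and satisfies

$$
\chi(y)/y^\alpha\to b\neq0\quad\text{as } y\downarrow0,\qquad \alpha\ge0 .
$$

Let $m$ be the largest integer strictly less than $s>0$. We write $\mathcal H(s,L)$ for the set of functions $g$ on $[0,1]$ with $|g^{(m)}(x)-g^{(m)}(y)|\le L|x-y|^{s-m}$.

**DEFINITION 2.1.** We consider three classes of pairs $(\varphi,\theta)$. The number $\beta>0$ is not an integer, $N=[\beta]$ and $\nu=\beta-N$.

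**(S)** *Silent approach.* $\varphi\in\mathcal H(s,L)$, with $s>\alpha$.

**(F)** *Precursor of free shape.* $\varphi^{(N)}$ is continuous, and differentiable except at $\theta$, with

$$
|\varphi^{(N)}(\theta)-\varphi^{(N)}(\theta-y)|\ge Ky^\nu\quad(0<y\le y_0),\qquad |\varphi^{(N+1)}(x)|\le L|x-\theta|^{\nu-1}.
$$

Here $0<K<L/\nu$ and $0<y_0\le1/4$.

**(P)** *Power law precursor.* $\varphi(x)=a(\theta-x)_+^\beta+g(x)$, with $a\ne0$, $g\in\mathcal H(s,L)$ and $s>\beta$.

The first inequality in (F) is a one-sided, uniform version of Raimondo's cusp condition. In each class the constants, including $a$ and $\beta$, are fixed. We put

$$
\kappa=0\ \text{ in (S)},\qquad \kappa=\frac1{1+2\beta}\ \text{ in (F)},\qquad \kappa=\max\Big\{\frac1{1+2\beta},\frac{s+1-\beta}{2s+1}\Big\}\ \text{ in (P)}. \tag{2}
$$

The second term of the maximum is the larger one exactly when $\beta>1/2$. Let $\rho_n=n^{-\kappa}$, except in (P) with $\beta=1/2$, where

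$$
\rho_n=\left\{\frac{8(2s+1)\sigma^2}{(2s-1)\,a^2\,n\log n}\right\}^{1/2}.
$$

Finally, write $\Lambda=1/(1+2\alpha)-\kappa$ and $\eta_n=n^{-1/(2s+1)}$.

**DEFINITION 2.2.** An *on-line estimator* is a random time $\tau\in\{1/n,\dots,1\}$ such that $\{\tau\le i/n\}$ is determined by $Y_1,\dots,Y_i$. The *on-line minimax risk* of a class at accuracy $r$ is

$$
p_n(r)=\inf_\tau\ \sup_{(\varphi,\theta)}\ \mathbb P(|\tau-\theta|>r).
$$

A sequence $r_n$ is the *minimax rate* if $\lim_{C\to\infty}\limsup_np_n(Cr_n)=0$ and $\liminf_np_n(cr_n)>0$ for some $c>0$.

**THEOREM 2.3.** *Consider any of the classes* (S), (F), (P).

(i) *If $\Lambda>0$, then with $d_n$ given by* (1), *$p_n(Cd_n)$ tends to $0$ for $C>1$ and to $1$ for $0<C<1$.*

(ii) *If $\Lambda\le0$, the minimax rate is $\rho_n$.*

(iii) *In* (P) *with $\beta=1/2\le\alpha$, we have $p_n(C\rho_n)\to\mathbb P(|\mathcal E_1|>C)$ for every $C>0$.*

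(iv) *In* (F) *and* (P), *let $\chi(y)=by_+^\alpha$ with $\alpha\ge\beta$. Then $\rho_n$ is also the minimax rate among all estimators based on the whole sample.*

A power law can even be dated well in advance. A *forecast* is a pair $(\tau,\hat\theta)$, where $\tau$ is a stopping time and $\hat\theta$ is computed from the data up to $\tau$. Its risk at notice $\lambda$ and accuracy $r$ is $\mathbb P(\tau>\theta-\lambda\text{ or }|\hat\theta-\theta|>r)$.

**THEOREM 2.4.** *In* (P), *let $\lambda_n=n^{-\gamma}$ with $0<\gamma\le1/(2s+1)$. The minimax rate of forecasts at notice $\lambda_n$ is $\lambda_n^{\,s+1-\beta}$.*

Thus for $\beta>1/2$ the accuracy $\rho_n$ is available at notice $\eta_n$, which exceeds $\rho_n$ by a power of $n$.

**REMARK 2.5** (Integer orders). Let $f(x)=|x-\theta|^\alpha+g(x)$ with $g\in\mathcal H(s,L)$ and $s>\alpha>0$. If $\alpha$ is not an integer, the on-line and off-line rates agree by (iv). If $\alpha$ is an odd integer, the left side of the cusp is a polynomial which the trend absorbs, and we are in class (S). The on-line exponent is therefore neither continuous nor monotone in $\alpha$. For $s=3$, a kink has rate $(\log n/n)^{1/3}$, while the weaker cusp of order $3/2$ has the faster rate $n^{-5/14}$.

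**REMARK 2.6.** The exponents in (2) are familiar from the off-line papers cited above. The special role of the order $1/2$ is classical [Ibragimov and Khas'minskii (1981)]. The new points are that stopping times reach these exponents, and that the exponents enter the constant in (1). In case (ii) we do not determine the constant, except under (iii).

## 3. Testing for an approaching change.

A *bandwidth* is a number $h=2^j/n$ with $j\ge0$ an integer. For a grid point $t$ and a function $F$, let $\bar F(t,h)$ be the mean of $F(i/n)$ over $t-h<i/n\le t$. Our test functions only look backward. Two of them are built from

$$
D_q(t,h;F)=\sum_{l=0}^q(-1)^l\binom ql\bar F(t-lh,h).
$$

If $F$ has $q$ continuous derivatives on $[t-(q+1)h,t]$, then

$$
D_q(t,h;F)=h^q\,\mathbb E\,F^{(q)}\big(t-h(\xi_0+\dots+\xi_q)\big). \tag{3}
$$

Here the $\xi_l$ are independent, $\xi_0$ is uniform on the multiples of $1/(nh)$ in $[0,1)$, and the others are uniform on $[0,1]$. We take $M=[s]+1$ in (S) and (P), and $M=N+1$ in (F).

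**A difference with a gap.** Adapting Proposition 3.1 of Raimondo (1998), set

$$
\Delta(t,h;F)=D_N(t,h;F)-D_N(t-Gh,h;F).
$$

**PROPOSITION 3.1.** *In* (F) *there are positive integers $G,G'$, depending only on $\beta,K,L$, such that for all sufficiently small $h$:*

(i) $|\Delta(t,h;f)|\le h^\beta/2$ *if* $1/8\le t\le\theta-G'h$;

(ii) $|\Delta(t,h;f)|\ge2h^\beta$ *if* $\theta-h<t\le\theta$.

**A ratio of differences.** For a power law, ratios of successive differences reveal both the order and the distance to the singularity. The idea resembles the ratio method of Domb and Sykes (1957) for power series. Let $\xi$ be a sum of $M+1$ independent uniform variables on $[0,1]$. For $v>0$ and any real $\beta<M$, define

$$
\Phi_j(v,\beta)=\mathbb E(v+j+\xi)^{\beta-M},\qquad R=(R_1,R_2)=(\Phi_1/\Phi_0,\ \Phi_2/\Phi_0).
$$

Put $V=M+8$ and $\Omega=[V-2,V+2]\times[0,s]$. Let $\mathcal C$ be the curve $R(\{V\}\times[0,s])$.

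**PROPOSITION 3.2.** (i) *In* (P) *there is a constant $A\ne0$ such that, if $v=(\theta-t)/h\ge1$,*

$$
D_M(t-jh,h;f)=Ah^\beta\Phi_j(v,\beta)+O\big(h^s+(nh)^{-1}\big),\qquad j=0,1,2.
$$

(ii) *There is $c>0$ such that $|R(z)-R(z')|\ge c|z-z'|$ for $z,z'\in\Omega$.*

(iii) *There is $\delta_0>0$, depending only on $s$, such that $\operatorname{dist}(R(v,\beta),\mathcal C)\ge2\delta_0$ for $v\ge V+2$ and $0\le\beta\le s$.*

**A local energy.** Let $B=\lceil\sqrt{\log n}\,\rceil$. View $F$ as the vector of its values at the grid points of the window $(t-B^2h,t]$, with the Euclidean norm $\|\cdot\|$. Let $\Pi_1$ be the orthogonal projection on polynomials of degree less than $M$. Let $\Pi_2$ be the orthogonal projection on vectors which are constant on each of the last $B$ blocks of length $h$ and vanish elsewhere. Set

$$
T(t,h;F)=\|\Pi_2(I-\Pi_1)F\|/\sigma .
$$

**PROPOSITION 3.3.** (i) *Let $\gamma>0$ and let $C_n$ be bounded by a power of $\log n$. Suppose that $h\le C_nn^{-1/(1+2\gamma)}e^{-B}$, and that on the window $\varphi$ is within $C_n(B^2h)^\gamma$ of a polynomial of degree less than $M$. Then $T(t,h;\varphi)\to0$ uniformly.*

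(ii) *Let $\Lambda>0$ and $C>0$. Take the bandwidth $h$ with $Cd_n\le Bh<2Cd_n$, and let $t$ be the last multiple of $h$ not exceeding $\theta+Cd_n$. Then*

$$
T\big(t,h;\chi(\cdot-\theta)\big)^2\sim2C^{1+2\alpha}\Lambda\log n .
$$

## 4. Noise effect.

From now on, a test function written without its last argument is applied to the data.

### 4.1. Upper bounds and stopping rules.

Let $h_0$ be the bandwidth in $[1/\log n,2/\log n)$, and put $h_k=2^{-k}h_0$ as long as $h_k\ge1/n$. We construct a forecasting rule $\tau_1$ and a detection rule $\tau_2$. A rule whose next step is undefined, or would come after time $1$, stops at time $1$.

**STEP 1 (Zooming forward).** We define stopping times $t_0\le t_1\le\cdots$, with $t_k$ meant to precede $\theta$ by $O(h_k)$.

(a) *Class* (F). Let $t_0$ be the first multiple $t\ge1/8$ of $h_0$ with $|\Delta(t,h_0)|\ge h_0^\beta$. Let $t_k$ be the first multiple $t$ of $h_k$ in $[t_{k-1},t_{k-1}+2G'h_k]$ with $|\Delta(t,h_k)|\ge h_k^\beta$. If there is none, $t_k$ is the right end of this interval.

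(b) *Classes* (S) *and* (P). Let $\hat R(t,h)$ have coordinates $D_M(t-jh,h)/D_M(t,h)$, $j=1,2$. Let $t_0$ be the first grid point $t\ge1/8$ at which

$$
|D_M(t,h_0)|\ge h_0^s\log(1/h_0)\quad\text{and}\quad\operatorname{dist}(\hat R(t,h_0),\mathcal C)\le\delta_0. \tag{4}
$$

At time $t_k$, let $(\hat v_k,\hat\beta_k)$ minimize $|R-\hat R(t_k,h_k)|$ over $\Omega$, and set

$$
\hat\theta_k=t_k+h_k\hat v_k,\qquad t_{k+1}=[n\hat\theta_k]/n-Vh_{k+1}.
$$

Let $k_*$ be the index for which $h_*=h_{k_*}$ lies in $[\eta_n,2\eta_n)$. Write $\tilde\theta$ and $\tilde\beta$ for the estimates at this index, and $\tilde\kappa$ for the maximum in (2) evaluated at $\tilde\beta$. We call the precursor *low* if $\tilde\beta<1/2-1/\log n$, *high* if $\tilde\beta>1/2+1/\log n$, and *critical* otherwise.

**STEP 2 (Forecasting rule).** In (F), $\tau_1=t_k$ for the first $k$ with $h_k\le\rho_n$. In (P), $\tau_1$ is the following date, rounded up to the grid.

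- *High precursor.* Use $\tilde\theta$.
- *Low precursor.* Use $\hat\theta_k$ for the first $k\ge k_*$ with $h_k\le n^{-\tilde\kappa}$.
- *Critical precursor.* Put $\ell_n=n^{-1/2}\log n$ and $y_i=\tilde\theta-i/n$. Regress the $Y_i$ with $\ell_n\le y_i\le h_*$ on $1,y_i,\dots,y_i^{M-1},y_i^{1/2},y_i^{-1/2}$ by least squares. Let $\hat a,\hat c$ be the last two coefficients, and use $\max(\tilde\theta+2\hat c/\hat a,\ \tilde\theta-\ell_n)$.

**STEP 3 (Detection rule).** A *scan* with parameters $(t^\circ,W,H)$, $H\le W$, raises an alarm at the first $t\ge t^\circ$ for which

$$
T(t,h)>\sqrt{2\log(W/h)}+3\sqrt B \tag{5}
$$

for some bandwidth $h\le He^{-B}$ of which $t$ is a multiple. Thresholds of this kind are due to Dümbgen and Spokoiny (2001). The precursor allows us to start late and to take $W$ small.

In (F), zoom up to the first $k$ with $h_k\le W=n^{-\kappa}\log n$. Then $\tau_2$ is the alarm time of the scan $(t_k,W,W)$.

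In (S) and (P), run the scan $(1/8,1,\eta_n)$ until $t_0$, and stop if it raises an alarm. Otherwise zoom up to $k=k_*$ or, if the precursor is low, up to the first $k\ge k_*$ with $h_k\le n^{-\tilde\kappa}\log n$. Then $\tau_2$ is the alarm time of the scan with

$$
W=H=n^{-\tilde\kappa}\log^2n,\qquad t^\circ=\max(t_k,\hat\theta_k-W).
$$

**THEOREM 4.1.** *The following statements hold uniformly over the class.*

(a) *In* (F) *and* (P), *$(\tau_1-\theta)/\rho_n$ is bounded in probability. In* (P) *with $\beta=1/2$ it is asymptotically standard normal. This remains true for any $\chi$ vanishing on $(-\infty,0]$, and for i.i.d. errors of any fixed law with mean zero and unit variance.*

(b) *In* (S), (F) *and* (P), *with Gaussian errors and $\Lambda>0$, we have $\mathbb P(\theta<\tau_2\le\theta+Cd_n)\to1$ for every $C>1$.*

**REMARK 4.2** (Tuning). In (S) and (P) the rules depend only on $n$, $s$ and $\sigma$. In particular, $\tau_2$ attains the exact constant without knowing $a,b,\alpha,\beta,L$, or whether there is a precursor. The convergence is for each fixed shape; we claim no uniformity as $\beta$ approaches an integer or $1/2$. The choice between $\tau_1$ and $\tau_2$ depends on the sign of $\Lambda$. In (F) the rules use $\beta,K,L$ and $\sigma$.

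### 4.2. Lower bounds.

We move the change point and repair the signal at distance $h$ from it. Let $\theta_u=1/2+u$ and $\psi_u(x)=a(\theta_u-x)_+^\beta$. In (F), we choose $a$ so that

$$
K<|a|\,\beta(\beta-1)\cdots(\beta-N+1)<L/\nu ,
$$

the product in $\beta$ being $1$ if $N=0$. Let $\zeta$ be smooth and even, with $0\le\zeta\le1$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $[-1,1]$. Define

$$
\varphi_u(x)=\psi_0(x)+\{\psi_u(x)-\psi_0(x)\}\,\zeta\Big(\frac{x-\theta_0}h\Big),\qquad f_u=\varphi_u+\chi(\cdot-\theta_u).
$$

**PROPOSITION 4.3.** *Let $1/n\le U\le h/4$, $h\le1/4$ and $|u|\le U$. There are constants $c_1,C_1,C_2>0$ with the following properties. The pair $(\varphi_u,\theta_u)$ belongs to* (P) *if $U\le c_1h^{s+1-\beta}$, and to* (F) *if $h=C_1U$. Moreover,*

$$
\sum_{i=1}^n(\varphi_u-\varphi_0)^2(i/n)\le C_2\,nU^2\int_U^{2h}y^{2\beta-2}\,dy. \tag{6}
$$

**THEOREM 4.4.** *The lower bounds in Theorems 2.3 and 2.4 hold, even though the estimator may depend on $\chi$ and on all the constants of the class.*

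Theorem 2.3 follows from Theorems 4.1 and 4.4. The upper bound in Theorem 2.4 is obtained along with Theorem 4.1.

## 5. Examples.

The figures below are values of the asymptotic formulas; no simulations are reported.

**An unbalanced cusp.** The first test signal of Raimondo (1998) has order $1/5$ on the left and $3/5$ on the right. Its on-line rate is $n^{-5/7}$, the same as off-line. If time is reversed, a logarithm appears. In (P) with $s=1$ we then have $\kappa=7/15$. The precursor multiplies the minimax delay by $(26/75)^{5/7}\approx0.47$.

**A kink.** His second signal has a jump of size $30$ in its first derivative and no precursor. The minimax on-line error is $\{\sigma^2\log n/(450n)\}^{1/3}$.

**A fold.** Suppose that before $\theta$ the signal is a smooth function of $\sqrt{\theta-x}$, with slope $a\neq0$ at the origin. This is how an equilibrium approaches a fold bifurcation. The signal is then $a\sqrt{\theta-x}$ plus a Lipschitz function, so (P) applies with $s=1$. Whatever follows the fold, $\tau_1$ is asymptotically normal about $\theta$ with variance $24\sigma^2/(a^2n\log n)$. If a jump of size $b$ follows, the minimax delay in (P) is $\sigma^2\log n/(b^2n)$. This is exactly half the delay for an unannounced jump.

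## APPENDIX

Constants $C,c$ may change from line to line, except where $C$ has been fixed. All symbols $O,o,O_{\mathbb P},o_{\mathbb P}$ are uniform over the class. We use repeatedly that, if $d\to0$ and $nd\to\infty$,

$$
\sum_{i/n\le\theta+d}\chi^2(i/n-\theta)\sim\frac{nb^2d^{1+2\alpha}}{1+2\alpha}. \tag{7}
$$

For $d=Cd_n$, the right side equals $2\sigma^2C^{1+2\alpha}\Lambda\log n$.

**PROOF OF PROPOSITION 3.1.** Let $t\le\theta$. By (3), $h^{-N}\Delta(t,h;f)$ is an average of $\varphi^{(N)}(x)-\varphi^{(N)}(x-Gh)$ over $x\in[t-(N+1)h,t]$.

Suppose $t>\theta-h$ and $(G+N+2)h\le y_0$. Integrating the derivative bound gives

$$
|\varphi^{(N)}(x)-\varphi^{(N)}(\theta)|\le L(N+2)^\nu h^\nu/\nu .
$$

The difference $\varphi^{(N)}(\theta)-\varphi^{(N)}(x-Gh)$ is at least $K(Gh)^\nu$ in absolute value, and has constant sign by continuity. So (ii) holds once $KG^\nu-L(N+2)^\nu/\nu\ge2$.

If $t\le\theta-G'h$, the derivative bound gives $|\Delta(t,h;f)|\le LG(G')^{\nu-1}h^\beta$. This proves (i) for large $G'$. □

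**PROOF OF PROPOSITION 3.2.** (i) The operator $D_M$ annihilates the Taylor polynomial of $g$, so $g$ contributes $O(h^s)$. The $M$th derivative of $a(\theta-x)^\beta$ is $A(\theta-x)^{\beta-M}$, and $A\ne0$ because $\beta$ is not an integer. Apply (3). Replacing $\xi_0$ by a continuous uniform variable changes the expectation of $(v+j+\xi_0+\dots+\xi_M)^{\beta-M}$ by $O(1/(nh))$.

(ii) We have $y^{\beta-M}=\Gamma(M-\beta)^{-1}\int_0^\infty\lambda^{M-\beta-1}e^{-\lambda y}\,d\lambda$. Hence

$$
R_j(v,\beta)=\int_0^\infty e^{-j\lambda}\pi_{v,\beta}(\lambda)\,d\lambda,
$$

where $\pi_{v,\beta}$ is the probability density proportional to $e^{-v\lambda-\beta\log\lambda}\lambda^{M-1}\mathbb Ee^{-\lambda\xi}$.

We use a sign-change argument [Karlin and Studden (1966)]. Let $w$ be either the difference of two distinct densities of this family, or a derivative of $\pi_{v,\beta}$ in a nonzero direction of the parameter. In both cases $\int w=0$, and $w$ has the sign of $e_0+e_1\lambda+e_2\log\lambda$ for some constants with $(e_1,e_2)\ne0$. Such a function has at most two zeros. So there is a polynomial $Q$ of degree at most $2$ with $Q(e^{-\lambda})w(\lambda)>0$ almost everywhere. Therefore $\int e^{-\lambda}w$ and $\int e^{-2\lambda}w$ cannot both vanish.

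Thus the smooth map $R$ is injective on $\{v>0,\beta<M\}$, and its differential is injective. Compactness of $\Omega$ gives (ii).

(iii) As $v\to\infty$, $R(v,\beta)\to(1,1)$ uniformly in $\beta\in[0,s]$. So $R([V+2,\infty)\times[0,s])\cup\{(1,1)\}$ is compact. It is disjoint from the compact set $\mathcal C$, by injectivity and because $R_1<1$. □

**PROOF OF PROPOSITION 3.3.** (i) We have $\|(I-\Pi_1)\varphi\|\le C_n\sqrt n\,(B^2h)^{\gamma+1/2}$. This is at most a power of $\log n$ times $e^{-B/2}$, and so tends to zero.

(ii) The bandwidth exists because $nd_n/B\to\infty$. The vector $z=\chi(\cdot-\theta)$ is supported by the last $B$ blocks, and $t-\theta\sim Cd_n$. By (7), it suffices to show that $\|z-\Pi_2z\|$ and $\|\Pi_1z\|$ are $o(\|z\|)$.

Up to an error $o(d_n^\alpha)$ in each coordinate of its support, $z$ is monotone with total variation $O(d_n^\alpha)$. Hence

$$
\|z-\Pi_2z\|^2=O(nhd_n^{2\alpha})+o(nd_n^{1+2\alpha})=o(\|z\|^2).
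$$

A polynomial of degree less than $M$ and of unit norm on the window has coordinates $O((nB^2h)^{-1/2})$. Its restriction to the last $B$ blocks therefore has norm $O(B^{-1/2})$. So $\|\Pi_1z\|=O(B^{-1/2}\|z\|)$. □

**PROOF OF THEOREM 4.1.** Parts 1 to 4 use only the first two moments of the errors, and no property of $\chi$ on $(0,\infty)$. The noise part of $D_q(t,h)$ has variance $O(1/(nh))$. By Kolmogorov's maximal inequality, at bandwidth $h_0$ it is $O_{\mathbb P}(n^{-1/2}\log n)$ uniformly in $t$. This is negligible against every power of $h_0$.

*1. Zooming in* (F). Suppose that the noise part of $\Delta(t,h_l)$ is less than $h_l^\beta/2$ in absolute value at the following points: all $t$ for $l=0$, and the multiples of $h_l$ in $[\theta-2G'h_l,\theta]$ for $1\le l\le k$. We claim that then

$$
\theta-G'h_k<t_k\le\theta. \tag{8}
$$

For $k=0$ this is Proposition 3.1. Assume it for $k-1$. The search interval at stage $k$ starts in $(\theta-2G'h_k,\theta]$ and contains the last multiple of $h_k$ not exceeding $\theta$. Proposition 3.1 forces a crossing by that point, and excludes one up to $\theta-G'h_k$. This proves the claim.

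Each stage $l\ge1$ involves at most $2G'+1$ points. By Chebyshev's inequality and a geometric sum, (8) fails with probability at most

$$
o(1)+C/(nh_k^{1+2\beta}). \tag{9}
$$

Whatever the data, $0\le t_l-t_k\le2G'h_k$ for all $l\ge k$. For $x\ge2$, choose $k$ with $x\rho_n\le h_k<2x\rho_n$. We get

$$
\mathbb P(|\tau_1-\theta|>4G'x\rho_n)\le o(1)+Cx^{-1-2\beta},
$$

which is (a) for class (F).

*2. Zooming in* (P). For $v=(\theta-t)/h\ge1$, write $D_M(t-jh,h)=Ah^\beta\Phi_j(v,\beta)+e_j$. Then

$$
\hat R_j-R_j=(e_j-R_je_0)/D_M(t,h),\qquad0<R_j<1. \tag{10}
$$

Let $\mathcal A_0$ be the event that the noise part of $D_M(t,h_0)$ is at most $h_0^s$ in absolute value for all $t$. Its probability tends to one, and on it $e_j=O(h_0^s)$ at bandwidth $h_0$. By (10), the first condition in (4) then implies $\hat R-R=o(1)$. By Proposition 3.2(iii), (4) fails while $v\ge V+2$. It holds at the grid point where $v$ is closest to $V$, since $\beta<s$. Writing $v_k=(\theta-t_k)/h_k$, we conclude that $|v_0-V|\le2$ on $\mathcal A_0$ for large $n$.

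Whenever $|v_k-V|\le2$, the errors $e_j$ at $(t_k,h_k)$ satisfy

$$
|\hat v_k-v_k|+|\hat\beta_k-\beta|\le Ch_k^{-\beta}\max_j|e_j|. \tag{11}
$$

If $|e_0|\le|A|h_k^\beta\Phi_0/2$, this follows from (10) and Proposition 3.2(ii). Otherwise it follows from the boundedness of $\Omega$.

Since $\hat v_{k-1}\ge V-2$, we have $t_k-t_{k-1}\ge(V-5)h_k=(M+3)h_k$. So stage $k\ge1$ uses only observations made after the stopping time $t_{k-1}$, at positions known at that time. Given the past, their errors are i.i.d. with the original law. Put

$$
\mathcal A_k=\mathcal A_{k-1}\cap\{|v_k-V|\le2\},\qquad\varepsilon_k=h_k^{-\beta}\{h_k^s+(nh_k)^{-1/2}\}.
$$

By (11) and Proposition 3.2(i),

$$
\mathbb E\big[\mathbf 1_{\mathcal A_k}(|\hat v_k-v_k|+|\hat\beta_k-\beta|)^2\big]\le C\varepsilon_k^2,\qquad k\ge0. \tag{12}
$$

If $|\hat v_k-v_k|\le1/2$, then $|\hat\theta_k-\theta|\le h_{k+1}$, and so $|v_{k+1}-V|\le2$. Therefore $\mathbb P(\mathcal A_k^c)\le o(1)+C\sum_{l<k}\varepsilon_l^2$, which is again bounded by (9).

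Now let $h_k\in[\lambda_n,2\lambda_n)$, with $\lambda_n$ as in Theorem 2.4. Then $\mathbb P(\mathcal A_k)\to1$, and $t_k\le\theta-\lambda_n$ on $\mathcal A_k$. By (12),

$$
\hat\theta_k-\theta=O_{\mathbb P}(h_k\varepsilon_k)=O_{\mathbb P}(\lambda_n^{s+1-\beta}).
$$

This is the upper bound in Theorem 2.4. For $k=k_*$, (12) gives

$$
\tilde\theta-\theta=O_{\mathbb P}(\eta_n^{s+1-\beta}),\qquad\tilde\beta-\beta=O_{\mathbb P}(\eta_n^{s-\beta}). \tag{13}
$$

Hence $n^{\kappa-\tilde\kappa}\to1$ in probability. With probability tending to one, the precursor is declared low, critical or high according as $\beta<1/2$, $\beta=1/2$ or $\beta>1/2$.

*3. The rule $\tau_1$ for $\beta\ne1/2$.* For $\beta>1/2$, assertion (a) is (13).

Let $\beta<1/2$. Whatever the data, $|\hat\theta_{l+1}-\hat\theta_l|\le3h_{l+1}$. On $\mathcal A_k$ we have $|\hat\theta_k-\theta|\le4h_k$, and so $|\hat\theta_l-\theta|\le7h_k$ for every $l\ge k$. For $x\ge2$, choose $k$ with $x\rho_n\le h_k<2x\rho_n$. With probability tending to one, the index used by $\tau_1$ is at least $k$. By (9),

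$$
\mathbb P(|\tau_1-\theta|>15x\rho_n)\le o(1)+Cx^{-1-2\beta}.
$$

*4. The rule $\tau_1$ for $\beta=1/2$.* Here $s>1/2$, and $u=\theta-\tilde\theta=O_{\mathbb P}(n^{-1/2})$ by (13). We work on $\{|u|\le\ell_n/2\}$, conditionally on the data up to $t_{k_*}$. The regression window then lies after $t_{k_*}$ and before $\theta$. On it,

$$
f(i/n)=Q(y_i)+ay_i^{1/2}+\tfrac12au\,y_i^{-1/2}+r_i+r_i',
$$

where $Q$ is a polynomial of degree less than $M$ and

$$
r_i=O(h_*^s)=O((nh_*)^{-1/2}),\qquad r_i'=O(u^2y_i^{-3/2}).
$$

In particular $\|r'\|^2=O(nu^4/\ell_n^2)=o_{\mathbb P}(1)$. We also have

$$
I_n=\sum y_i^{-1}\sim n\log(h_*/\ell_n)\sim\frac{2s-1}{2(2s+1)}\,n\log n,\qquad\sum y_i^{-1/2}=O(nh_*^{1/2}).
$$

Let $X$ be the design matrix with its columns scaled to unit norm. By the last display, any vector with coordinates $O((nh_*)^{-1/2})$ has inner product $O((\log n)^{-1/2})$ with the last column. This applies to $r$ and to the other columns. The Gram matrix of those columns converges to that of the normalized functions $1,y,\dots,y^{M-1},y^{1/2}$ in $L^2[0,1]$. So $X^{\mathsf T}X$ converges to an invertible block diagonal matrix with last entry $1$.

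The error in the scaled coefficients is $(X^{\mathsf T}X)^{-1}X^{\mathsf T}(r+r'+\sigma\mathcal E)$. It is $O_{\mathbb P}(1)$, and its last coordinate is

$$
\sigma I_n^{-1/2}\sum y_i^{-1/2}\mathcal E_i+o_{\mathbb P}(1).
$$

The weights in this sum tend to zero uniformly, so Lindeberg's theorem applies. Thus $I_n^{1/2}(\hat c-au/2)$ is asymptotically $\mathcal N(0,\sigma^2)$. Also $\hat a-a=O_{\mathbb P}(n^{-1/2}h_*^{-1})$, which is a negative power of $n$. Finally,

$$
\tilde\theta+2\hat c/\hat a-\theta=(2/\hat a)(\hat c-au/2)+u(a/\hat a-1).
$$

The last term is $o_{\mathbb P}(\rho_n)$, and $4\sigma^2/(a^2I_n)\sim\rho_n^2$. The maximum with $\tilde\theta-\ell_n$ is inactive with probability tending to one. This completes the proof of (a).

*5. Scans.* Now let the errors be Gaussian and $\Lambda>0$. The variable $T(t,h;\sigma\mathcal E)$ is a $1$-Lipschitz function of $\mathcal E$ with mean at most $\sqrt B$. Let $W_n\le1$ be deterministic and $h\le W_n$. Gaussian concentration gives

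$$
\mathbb P\Big(T(t,h;\sigma\mathcal E)>\sqrt{2\log(W_n/h)}+2\sqrt B\Big)\le(h/W_n)\,e^{-B/2}. \tag{14}
$$

A deterministic interval of length $O(W_n)$ contains $O(W_n/h)$ multiples of $h$, and there are $O(\log n)$ bandwidths. Since $e^{-B/2}\log n\to0$, with probability tending to one none of the events in (14) occurs in that interval.

Consider a scan whose parameters may be random but satisfy, with probability tending to one,

$$
W_n/2\le W\le2W_n,\qquad\theta-O(W_n)\le t^\circ\le\theta. \tag{15}
$$

Replacing $W$ by $W_n$ changes the threshold (5) by $O(1)$, and $T$ is a seminorm in its last argument. We draw two conclusions, each valid with probability tending to one. Neither needs independence from the zoom.

- (A) There is no alarm at those times $t\le\theta$ for which Proposition 3.3(i) applies at all bandwidths of the scan.
- (B) Suppose that $W_n=n^{-\kappa+o(1)}$, that $H/d_n$ exceeds a positive power of $n$, and that Proposition 3.3(i) applies to all windows of the scan. Then for each fixed $C>1$ there is an alarm by time $\theta+Cd_n$.

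For (B), take the deterministic pair $(t,h)$ of Proposition 3.3(ii), which belongs to the scan. There the statistic is $(1+o_{\mathbb P}(1))(2C^{1+2\alpha}\Lambda\log n)^{1/2}$. The threshold is $(1+o_{\mathbb P}(1))(2\Lambda\log n)^{1/2}$.

*6. The rule $\tau_2$.* It remains to check these conditions in each class.

In (F), (15) follows from (8) and (9), with $W_n=n^{-\kappa}\log n$. The derivative bound makes $\varphi^{(N)}$ Hölder of order $\nu$ on $[0,1]$. So Proposition 3.3(i) applies with $\gamma=\beta$. Since $\Lambda>0$, $H/d_n$ exceeds a power of $n$. Now (A) and (B) give the result.

In (S), the change contributes $O(d_n/h_0)=o(h_0^s)$ to $D_M(t,h_0)$ for $t\le\theta+Cd_n$. With probability tending to one, (4) therefore fails up to that time, and the first scan is not interrupted. Proposition 3.3(i) applies with $\gamma=s$. The ratio $\eta_n/d_n$ exceeds a power of $n$ because $s>\alpha$. We conclude by (A) and (B) with $W_n=1$.

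In (P), the first scan ends before $\theta-h_0$ on $\mathcal A_0$. Up to that time the $M$th derivative of the precursor is bounded by a power of $\log n$. So Proposition 3.3(i) applies with $\gamma=s$, and by (A) this scan raises no alarm.

For the second scan put $W_n=n^{-\kappa}\log^2n$. If $\beta\ge1/2$, then $\tilde\theta-\theta=o_{\mathbb P}(W_n)$ by (13). If $\beta<1/2$, the final bandwidth is of order $n^{-\kappa}\log n$. By (9), $\mathcal A_k$ then holds with probability tending to one, and $|\hat\theta_k-\theta|\le4h_k=o(W_n)$. In both cases $t_k<\theta$ with probability tending to one, and (15) follows.

On every interval $J\subset[0,1]$, $\varphi$ is within $C|J|^\beta$ of a polynomial of degree less than $M$. As $\kappa\ge1/(1+2\beta)$, Proposition 3.3(i) applies with $\gamma=\beta$. Conclusions (A) and (B) finish the proof. □

**PROOF OF PROPOSITION 4.3.** Write $\varphi_u=\psi_u+g_u$, where

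$$
g_u(x)=\{\psi_0(x)-\psi_u(x)\}\{1-\zeta((x-\theta_0)/h)\}.
$$

This function is smooth and vanishes for $|x-\theta_0|\le h/2$. The mean value theorem and Leibniz's rule give, for each fixed $j$,

$$
|g_u^{(j)}(x)|\le CU|x-\theta_0|^{\beta-1-j},\qquad|\psi_u(x)-\psi_0(x)|\le CU(U+|x-\theta_0|)^{\beta-1}. \tag{16}
$$

In (P) we have $\beta<m+1$. Hence $|g_u^{(j)}|\le CUh^{\beta-1-j}$ for $j=m,m+1$. Use $j=m+1$ for increments shorter than $h$, and $j=m$ for longer ones. This shows that $g_u\in\mathcal H(s,CUh^{\beta-1-s})$, as required.

In (F), with $h=C_1U$, (16) gives $|g_u^{(j)}(x)|\le(C/C_1)|x-\theta_u|^{\beta-j}$ for $j=N,N+1$. The function $\psi_u$ satisfies both conditions of (F) with strictly better constants. So $\varphi_u$ satisfies them if $C_1$ is large.

Inequality (6) follows by summing the square of the second bound in (16) over the grid points within $h$ of $\theta_0$. □

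**PROOF OF THEOREM 4.4.** Unless stated otherwise, take $h=\eta_n$ in (P) and $h=C_1U$ in (F). In (S), take $\varphi_u=0$. By Proposition 4.3 there is $c>0$ with the following property. If $1/n\le U\le c\rho_n$ and $|u|\le U$, then $(\varphi_u,\theta_u)$ is in the class and

$$
\|\varphi_u-\varphi_0\|=O(1). \tag{17}
$$

Indeed, the right side of (6) is $O(nU^{1+2\beta})$ in (F), and in (P) for $\beta<1/2$. In (P) it is $O(nU^2\log n)$ for $\beta=1/2$ and $O(nU^2\eta_n^{2\beta-1})$ for $\beta>1/2$.

*Theorem 2.3*(i). We use a change of measure in the manner of Lai (1998). Fix $0<C<1$ and take $U=n^{-\kappa}/\log n$. Let $u_j=3jd_n$ for $1\le j\le J=[U/(3d_n)]$, so that $\log J\sim\Lambda\log n$. Let $\mathbb Q$ be the law of the data with signal $\varphi_0$ and no change.

For any on-line estimator, the events $E_j=\{|\tau-\theta_{u_j}|\le Cd_n\}$ are disjoint. So $\mathbb Q(E_j)\le1/J$ for some $j$. This event depends only on the data up to $\theta_{u_j}+Cd_n$. By (7) and (17), the distance between $f_{u_j}$ and $\varphi_0$ on that range is $\sigma\delta_n$, with $\delta_n^2\sim2C^{1+2\alpha}\log J$.

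Let $z_J\sim\sqrt{2\log J}$ be the upper $1/J$ quantile of $\mathcal E_1$. The Neyman–Pearson lemma gives

$$
\mathbb P_{f_{u_j}}(E_j)\le\mathbb P(\mathcal E_1>z_J-\delta_n)\to0 .
$$

*Theorem 2.3*(ii). Take $U=c\rho_n$. The events $\{|\tau-\theta_0|\le U/3\}$ and $\{|\tau-\theta_U|\le U/3\}$ are disjoint, and depend only on the data up to $\theta_0+2U$. On that range $\|f_U-f_0\|=O(1)$, by (17), (7) and $n\rho_n^{1+2\alpha}=O(1)$. The two Gaussian laws are thus at total variation distance bounded away from $1$. Hence $\liminf p_n(U/3)>0$.

*Theorem 2.3*(iv). Repeat the construction with $\psi_u(x)+b(x-\theta_u)_+^\alpha$ in place of $\psi_u(x)$, and regard the result as the whole signal. Since $\alpha\ge\beta$, the bounds (16) still hold on $[0,1]$. The signal equals $\psi_u+g_u+\chi(\cdot-\theta_u)$ with the new $g_u$, and it lies in the class by the same proof. Now (6) bounds the distance between two signals over the whole sample. The two-point argument therefore applies to every estimator.

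*Theorem 2.3*(iii). Fix $C,C'>0$ and take $U=C'\rho_n$. Since $\rho_n=o(\eta_n^{s+1/2})$, all pairs with $|u|\le U$ are in the class for large $n$. Truncate $\tau$ at the first grid point after $\theta_0+U+2C\rho_n$. This leaves the events $\{|\tau-\theta_u|\le C\rho_n\}$ unchanged, so only the data up to that point matter.

Put $y=\theta_0-x$ and

$$
z(x)=\tfrac12ay^{-1/2}\zeta(y/h)\,\mathbf 1\{y\ge n^{-1/2}\}.
$$

Then $\|z\|^2\sim\frac14a^2n\log(\eta_nn^{1/2})=\sigma^2/\rho_n^2$. On the observed range, $\|f_u-\varphi_0-uz\|^2$ is bounded by a constant times

$$
nU^2\log(n^{-1/2}/U)+n^2U^4+n\rho_n^{1+2\alpha}=o(1).
$$

The first term comes from (16) on $y<n^{-1/2}$. The second is the Taylor remainder on $y\ge n^{-1/2}$, and the third comes from (7).

Up to $o(1)$ in total variation, the experiment is therefore equivalent to observing $\mathcal N(\mu,1)$ with $\mu=u/\rho_n\in[-C',C']$. Under the uniform prior on $\mu$, any estimator is within $C$ of $\mu$ with probability at most

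$$
\frac1{2C'}\int_{\mathbb R}\min\big\{\mathbb P(|\mathcal E_1|\le C),\ \mathbb P(|x+\mathcal E_1|\le C')\big\}\,dx .
$$

This tends to $\mathbb P(|\mathcal E_1|\le C)$ as $C'\to\infty$, which proves the lower bound.

*Theorem 2.4.* Take $h=\lambda_n/2$ and $U=c_1h^{s+1-\beta}$. For large $n$ we have $1/n\le U\le h/4$, so $f_0$ and $f_U$ are in the class. They coincide up to time $\theta_0-h$. The two events

$$
\{\tau\le\theta_u-\lambda_n,\ |\hat\theta-\theta_u|\le U/3\},\qquad u=0,U,
$$

are disjoint and are determined by the data up to that time. One of them has probability at most $1/2$ under its own signal. □

## REFERENCES

DITLEVSEN, P. and DITLEVSEN, S. (2023). Warning of a forthcoming collapse of the Atlantic meridional overturning circulation. *Nature Communications* **14** 4254.

DOMB, C. and SYKES, M. F. (1957). On the susceptibility of a ferromagnetic above the Curie point. *Proc. Roy. Soc. London Ser. A* **240** 214–228.

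DÜMBGEN, L. and SPOKOINY, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29** 124–152.

FREIDLIN, M. I. and KOROSTELEV, A. P. (1995). Image processing for growing domains: change points problems for domain's area. *Problems Inform. Transmission* **31**.

GOLDENSHLUGER, A., JUDITSKY, A., TSYBAKOV, A. and ZEEVI, A. (2008). Change-point estimation from indirect observations. 1. Minimax complexity; 2. Adaptation. *Ann. Inst. H. Poincaré Probab. Statist.* **44** 787–818, 819–836.

GOLDENSHLUGER, A., TSYBAKOV, A. and ZEEVI, A. (2006). Optimal change-point estimation from indirect observations. *Ann. Statist.* **34** 350–372.

HUANG, A., LEE, J. and XIE, Y. (2026). A predictive framework for non-stationary change-point detection. arXiv:2612.45359.

HÜSELITZ, A., LI, H. and MUNK, A. (2025). Online jump and kink detection in segmented linear regression: statistical optimality meets computational efficiency. Preprint.

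IBRAGIMOV, I. A. and KHAS'MINSKII, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer, New York.

KARLIN, S. and STUDDEN, W. J. (1966). *Tchebycheff Systems*. Interscience, New York.

KOROSTELEV, A. P. (1987). Minimax estimation of a discontinuous signal. *Theory Probab. Appl.* **32** 727–730.

LAI, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory* **44** 2917–2929.

LIANG, Y., TARTAKOVSKY, A. G. and VEERAVALLI, V. V. (2023). Quickest change detection with non-stationary post-change observations. *IEEE Trans. Inform. Theory* **69** 3400–3414.

LORDEN, G. (1971). Procedures for reacting to a change in distribution. *Ann. Math. Statist.* **42** 1897–1908.

NEUMANN, M. H. (1997). Optimal change-point estimation in inverse problems. *Scand. J. Statist.* **24** 503–521.

RAIMONDO, M. (1998). Minimax estimation of sharp change points. *Ann. Statist.* **26** 1379–1397.

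VOIGHT, B. (1988). A method for prediction of volcanic eruptions. *Nature* **332** 125–130.

WANG, Y. (1995). Jump and sharp cusp detection by wavelets. *Biometrika* **82** 385–397.

YAKIR, B., KRIEGER, A. M. and POLLAK, M. (1999). Detecting a change in regression: first-order optimality. *Ann. Statist.* **27** 1896–1913.
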